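# How Many Abstract Actions Does a Homomorphism Need? A Sharp Threshold Beyond Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A homomorphism lets an agent plan in a small surrogate MDP and uplift the resulting policy to a history-based environment. We ask how few abstract actions it can have if the uplifted policy must be near-optimal for every stochastic inverse. Let the environment have $A\ge3$ actions and discount factor $\gamma$. Three abstract actions always suffice, with a number of states independent of $A$. Two abstract actions suffice for all environments if and only if $(A-1)\gamma<1$. Below this threshold we determine the required number of states up to absolute constants. At and above it, there is an environment in which every finite two-action homomorphism loses a fixed fraction of the value range. Strictly above it, two abstract actions already fail for a POMDP with 66 hidden states.

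**Keywords:** homomorphism, action abstraction, non-MDP, surrogate MDP, lower bounds, reinforcement learning.

## 1 Introduction

In General Reinforcement Learning (GRL) the environment may depend on the entire history, so planning requires an abstraction. Majeed and Hutter [4] study *homomorphisms*, which merge histories and actions jointly. A stochastic inverse $B$ assigns weights to the merged pairs and so defines a surrogate Markov Decision Process (MDP). The agent solves this MDP and executes any original action belonging to the recommended abstract action. For Q-uniform homomorphisms, the resulting policy is near-optimal whatever $B$ is [4, Theorem 8]. This robustness matters because the weights usually depend on how the data were collected.

The size of such robust abstractions has been studied when only histories are merged. For loss $\varepsilon$, measured as a fraction of the value range, Extreme State Aggregation (ESA) uses $O(\varepsilon^{-1}(1-\gamma)^{-2})^A$ states [3]. The best bound we know is $O(A2^A\varepsilon^{-1}(1-\gamma)^{-2})$. It drops to $O(\varepsilon^{-1}(1-\gamma)^{-2}\log^3A)$ if each action is first replaced by a sequence of binary decisions [5, 6]. More recently, Eberhard et al. [1] weakened Q-uniformity for a given state aggregation, and Rosas [8] traded state information against action information in finite MDPs.

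Homomorphisms have a second size parameter, which these works do not minimize: *how many abstract actions are needed?* The natural guess is two, "good" and "bad". This guess is correct for finite MDPs. We show that in general it is correct exactly when
$$\zeta:=1-(A-1)\gamma>0 .$$

**Contributions.** For $A\ge3$, $0<\gamma<1$ and $0<\varepsilon\le1/300$, the worst-case number of abstract states is as follows. All hidden constants are absolute.

| Abstract actions | $(A-1)\gamma<1$ | $(A-1)\gamma\ge1$ |
|---|---|---|
| two | $\Theta\big((A+1/\zeta)/\varepsilon\big)$ | no finite number suffices |
| three | $O(1/\varepsilon)$ | $O\big(\varepsilon^{-1}(1-\gamma)^{-2}\big)$ |

The first row is the main result. Its lower bounds apply to arbitrary history-dependent homomorphisms, with no uniformity assumption. The second row adapts an idea from [6] and removes all dependence on $A$ from the earlier bounds.

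Section 2 fixes the setup, and Section 3 explains the threshold informally. Section 4 introduces the constructions. Section 5 states the results, and Section 6 discusses them. Appendix A contains the proofs, which use the lemmas of Appendix B.

## 2 Preliminaries

### 2.1 General Reinforcement Learning Framework

The sets of actions $\mathcal A$, observations $\mathcal O$ and rewards $\mathcal R\subseteq[0,1]$ are finite, and $A:=|\mathcal A|\ge3$. An environment is a map $P:\mathcal H\times\mathcal A\to\Delta(\mathcal O\times\mathcal R)$, where $\mathcal H$ is the countable set of finite histories. A *successor* of $(h,a)$ is a history $haor$ with $P(or|ha)>0$.

The discount factor is $\gamma\in[0,1)$. We multiply all values by $1-\gamma$, so that they lie in $[0,1]$. For a bounded function $u$ on histories, let
$$Tu(h,a):=\sum_{o,r}P(or|ha)\big((1-\gamma)r+\gamma u(haor)\big).$$
Then $Q^*=TV^*$ and $V^*(h)=\max_aQ^*(h,a)$. The value of a policy $\Pi$ is $V^\Pi$.

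We often use the *monotonicity* of Bellman operators. If such an operator maps $u$ to a function that is at most $u$, then its fixed point is at most $u$. The same holds with the inequalities reversed.

### 2.2 Homomorphism Setup

A homomorphism is a map $\psi(h,a)=(f(h),g(h,a))$ onto $\mathcal S\times\mathcal B$, where $\mathcal S$ and $\mathcal B$ are finite. We call $\psi^{-1}(s,b)$ a *class* of the state $s$.

**Assumption 1 (Availability).** For every history $h$, the map $g(h,\cdot):\mathcal A\to\mathcal B$ is onto.

This is the usual requirement on homomorphisms [7]. It says that every abstract policy can be uplifted, and it is implicit in [4].

A *stochastic inverse* $B$ consists of a probability distribution $B(\cdot|sb)$ on each class. The optimal values of its surrogate MDP satisfy
$$q^*(s,b)=\sum_{h,a}B(ha|sb)\,T(v^*\circ f)(h,a),\qquad v^*(s)=\max_bq^*(s,b).$$
The surrogate value of a policy $\pi:\mathcal S\to\mathcal B$ is $v^\pi$. An *uplift* of $\pi$ is any $\Pi:\mathcal H\to\mathcal A$ with $g(h,\Pi(h))=\pi(f(h))$ for all $h$.

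**Definition 2 (Soundness).** An abstract policy is *$\varepsilon$-good* if each of its uplifts satisfies $V^\Pi(h)\ge V^*(h)-\varepsilon$ for all $h$. A homomorphism is *$\varepsilon$-sound* if, for every $B$, every optimal surrogate policy is $\varepsilon$-good. It is *weakly $\varepsilon$-sound* if, for every $B$, some optimal surrogate policy is $\varepsilon$-good.

Soundness is the form of guarantee given in [4, Theorem 8(ii)] and [6, Theorem 10]. Our upper bounds achieve soundness. Our lower bounds exclude even weak soundness, so they do not depend on unfavorable tie-breaking.

## 3 Motivation for a Third Abstract Action

**Q-uniformity is expensive.** Call $\psi$ Q-uniform with tolerance $\varepsilon$ if $Q^*$ varies by at most $\varepsilon$ on each class. Let $n=\min\{A,\lfloor1/(2\varepsilon)\rfloor\}$. Consider an environment in which every nonempty subset of $\{2\varepsilon,4\varepsilon,\dots,2n\varepsilon\}$ is the set of action-values at some history. By Assumption 1, histories with different subsets cannot share a state. A Q-uniform homomorphism therefore needs $n$ abstract actions and $2^n-1$ states. Small homomorphisms must merge actions of very different value.

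**Good and bad actions.** In a finite MDP we may keep all states and split the actions into optimal and suboptimal ones. If all are optimal, we split arbitrarily. Then $v^*=V^*$ for every $B$, and the homomorphism is $0$-sound.

In GRL, a finite abstraction may have to merge histories of slightly different value. The following heuristic shows what this does to the split. Suppose the surrogate value of each successor ranges over an interval of length $D$ as $B$ varies. Two actions whose values differ by less than $\gamma D$ can then be ranked either way. If the bad class contains a harmful action, it must never win, so such a pair cannot be separated.

Now let the other $A-1$ actions form a ladder whose rungs are just under $\gamma D$ apart. The whole ladder must go into the good class. The value of this class then ranges over an interval of length about
$$(A-2)\gamma D+\gamma D=(A-1)\gamma D .$$
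Each step back in time multiplies the uncertainty by $(A-1)\gamma$. A third abstract action lets the best action stand alone, which restores the factor $\gamma$.

A proof has to deal with homomorphisms that merge successors so that their errors cancel. It also has to deal with homomorphisms that label the same situation differently after different pasts.

## 4 Key Elements

### 4.1 Value Brackets

For the upper bounds, we give each history a grid label $\phi(h)$. Its surrogate value will lie in $[\phi(h),\phi(h)+D]$ for every $B$. Such interval bounds are familiar from bounded-parameter MDPs [2, 7].

The label is computed from the labels of the one-step extensions. With two abstract actions, it also serves as the cut between the two classes. The state thus stores a single number, which is what makes the size bound tight.

### 4.2 Ladder Environments

For the lower bounds, fix $0<\varepsilon\le1/300$ and $\lambda\in(0,\gamma]$, and put $m:=A-1$. The actions are $1,\dots,m$ and *quit*. For $c\in\mathbb Z_{12}=\{0,\dots,11\}$, define the *band*
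$$I_c:=[\mu_c,\mu_c+0.01],\qquad \mu_c:=0.45+0.02c .$$
Different bands are more than $2\varepsilon$ apart. We call $c$ a *color*.

With $e=(-1)^c$, let $\sigma(c):=c+e$ and $\tau(c):=c-e$. Both maps are involutions. Define
$$c_1:=\sigma(c),\qquad c_m:=\tau(c),\qquad c_k:=\begin{cases}c+4&k\text{ even}\\c+8&k\text{ odd}\end{cases}\quad(1<k<m).$$
A pair $(k,k')$ is *comparable* if $k'=k+1\le m$, or if $k,k'\in\{2,\dots,m-1\}$ have opposite parity. For a comparable pair,
$$\{c\},\quad K^-_k:=\{c_k,\tau(c_k)\},\quad K^+_{k'}:=\{c_{k'},\sigma(c_{k'})\}\quad\text{are pairwise disjoint.}\tag{1}$$
Indeed, $K_1^-=\{c+e,c+2e\}$ and $K_m^+=\{c-e,c-2e\}$. The sets with a middle index lie in $c+\{3,4,5\}$ or $c+\{7,8,9\}$, according to parity.

**Definition 3 (Ladder environment).** Certain histories are designated as *dead*, as *plateaus* or as *forks*, and each of these has a value $V(h)\in[0,1]$. Plateaus and forks are called *live*. A live history with $V(h)\in I_c$ has color $c$. We require:

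1. At a dead history, every action has mean reward $V(h)$ and leads to dead histories of the same value.
2. At a live history, quitting has mean reward $\theta(h)\in[V(h)-2\varepsilon,V(h)-\varepsilon)$ and leads to dead histories of value $\theta(h)$.
3. At a plateau, every other action has mean reward $V(h)$ and leads to plateaus of the same value. This value lies in a band or in $\{0.1,1\}$. In the latter case the plateau is *outer*.
4. Every fork has a color $c$. With probability $\lambda/\gamma$, action $k\le m$ leads to live histories of color $c_k$, called the *$k$-children*. Otherwise it leads to outer plateaus. Moreover, $TV(h,k)\le TV(h,1)=V(h)$.

The function $V$ satisfies the Bellman optimality equation on live and dead histories, so $V=V^*$ there. We write $Q_k(h):=Q^*(h,k)$.

The quit action forces a sound homomorphism to keep colors apart (Lemma 11). By (1), a single stochastic inverse can then underestimate action $k$ without underestimating action $k'$ (Lemma 12). This prevents the cancellation of errors.

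### 4.3 Safe Actions and Fused Histories

Let $\psi$ be a weakly $\varepsilon$-sound homomorphism of a ladder environment, with $|\mathcal B|=2$. Call a state *live* if it contains a live history.

Every pair in a class selected by an $\varepsilon$-good policy is used by some uplift. Hence it satisfies
$$Q^*(h,a)\ge V^*(h)-\varepsilon.\tag{2}$$
Quitting at a live history violates (2). So each live state has exactly one class on which (2) holds throughout. We call this class and its actions *safe*, and the other class and its actions *unsafe*. Weak soundness gives
$$v^*(s)=q^*(s,\text{safe})\ge q^*(s,\text{unsafe})\quad\text{for every live }s\text{ and every }B.\tag{3}$$

A live history $h$ is *fused* if action $m$ is safe at every fork reachable from $h$ by playing only $m$, including $h$ itself. All plateaus are fused. Let $L(h)$ be the true value of always playing $m$, and put
$$E(h):=V(h)-L(h),\qquad \ell(s):=\inf\{L(h):h\text{ fused},\ f(h)=s\},$$
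with $\inf\emptyset=\infty$. We call $E(h)$ the *deficit* of $h$.

## 5 Main Results

### 5.1 Three Abstract Actions

**Theorem 4 ($\psi_3$).** For every environment and every $\varepsilon\in(0,1]$, there is an $\varepsilon$-sound homomorphism with
$$|\mathcal B|=3\quad\text{and}\quad|\mathcal S|\le\frac6{\varepsilon(1-\gamma)^2}.$$

*Proof.* See Appendix A.1. ∎

Neither the states nor the actions of the surrogate MDP need to grow with the original problem.

### 5.2 Two Abstract Actions

**Theorem 5 ($\psi_2$).** If $\zeta>0$, then for every environment and every $\varepsilon\in(0,1]$ there is an $\varepsilon$-sound homomorphism with
$$|\mathcal B|=2\quad\text{and}\quad|\mathcal S|\le\frac{24}{\varepsilon}\Big(A+\frac1\zeta\Big).$$

*Proof.* See Appendix A.2. ∎

Both the condition and the order of this bound are optimal.

**Theorem 6 (Threshold).** Let $\gamma>0$ and $0<\varepsilon\le1/300$. There is an environment with three observations and rewards in $\{0,1\}$ for which the following holds.

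1. If $\zeta\le0$, no homomorphism with $|\mathcal B|=2$ and finitely many states is weakly $\varepsilon$-sound.
2. If $\zeta>0$, every weakly $\varepsilon$-sound homomorphism with $|\mathcal B|=2$ has
$$|\mathcal S|\ge\frac1{4800\,\varepsilon}\Big(A+\frac1\zeta\Big).$$

*Proof.* See Appendix A.3. ∎

The transition is discontinuous. For $\gamma<1/(A-1)$, the loss can be made arbitrarily small by adding states. At $\gamma=1/(A-1)$, no finite number of states brings the worst-case loss down to $1/300$.

### 5.3 Finite POMDPs

A finite POMDP has finitely many hidden states. The next hidden state, observation and reward are drawn jointly, given the current hidden state and the action. Finite MDPs never need a third abstract action, but finite POMDPs can.

**Theorem 7 (POMDP).** If $\zeta<0$, then for every sufficiently small $\varepsilon>0$ there is a POMDP with 66 hidden states, three observations and rewards in $\{0,1\}$ that has no weakly $\varepsilon$-sound homomorphism with $|\mathcal B|=2$ and finitely many states.

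*Proof.* See Appendix A.4. ∎

## 6 Discussion, Outlook and Conclusion

**Versus ESA.** The abstraction of [6] records in each state a value, an optimal action and a "buffer zone" of near-optimal actions. It was designed to avoid Leike's counterexample [3, Theorem 10]. Theorem 4 takes this three-way distinction from [6] and stores it in the action map, which removes the factor $A2^A$.

It is well known that poor weights inflate aggregation errors by powers of $1/(1-\gamma)$; see, for example, [9]. Those losses vanish as the aggregation is refined. The loss in Theorem 6 survives every finite refinement.

**Versus sequentialization.** The method of [5] always reaches two actions, because it changes the environment and spreads one decision over $\lceil\log_2A\rceil$ steps. Theorem 6 shows that merging actions within a single step cannot do this in general. In [6] it is asked whether the $\log^3A$ bound can be reached without sequentialization. By Theorem 4, homomorphisms reach it and remove the logarithms.

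**Versus uniform uplifts.** One may instead uplift by choosing uniformly within the recommended class. If that policy is $(\varepsilon/A)$-optimal, then (2) holds on the class. Our lower bounds use nothing else about uplifts, so they hold for uniform uplifts at tolerance $\varepsilon/A$. The upper-bound proofs apply unchanged, so the threshold is the same.

### 6.1 Outlook

**Restricted inverses.** The lower bounds choose $B$ freely in each class. We do not know the threshold when $B$ must be generated by a behavior policy.

**Remaining bounds.** Theorem 7 does not cover $\zeta=0$. We have also not shown that the factor $(1-\gamma)^{-2}$ in Theorem 4 is necessary.

**Discovery.** Like ESA, our homomorphisms are built from knowledge of the environment. A method that learns them should allow at least three abstract actions, since otherwise its search space may contain no sound model.

### 6.2 Conclusion

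The least number of abstract actions that permits finite, arbitrarily accurate, sound homomorphisms of all environments is two if $(A-1)\gamma<1$, and three otherwise.

## A Omitted Proofs

### A.1 Proof of Theorem 4

Let $D=(1-\gamma)\varepsilon$, $\delta=(1-\gamma)D$ and $\Lambda=\delta\mathbb Z\cap[0,1]$. By Lemma 8, there is $\phi:\mathcal H\to\Lambda$ such that $\phi(h)$ is $\max_aT\phi(h,a)$ rounded down to the grid.

At each $h$, send one maximizing action to abstract action 1. Call any other action *near* if $T\phi(h,a)\ge\phi(h)-\gamma D$, and *far* otherwise. If both kinds occur, send the near actions to 2 and the far actions to 3. If only one kind occurs, split these $A-1\ge2$ actions between 2 and 3, leaving neither empty.

Let $f(h)$ consist of $\phi(h)$ and a flag saying "both", "only near" or "only far". Discard unused states. The three conditions of Lemma 9 hold by construction, so $\psi$ is $\varepsilon$-sound. Finally, $|\mathcal S|\le3(1/\delta+1)\le6/\delta$. ∎

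### A.2 Proof of Theorem 5

Put
$$j=\lceil\gamma/\zeta\rceil,\quad J=(A-2)j+1,\quad D=(1-\gamma)\varepsilon,\quad\delta=(1-\gamma)D/J .$$
Since $\gamma\le j\zeta$, we have $\gamma J\le j(1-\gamma)$, and hence $\gamma D\le j\delta$. Let $\Lambda=\delta\mathbb Z\cap[-D,1]$.

Suppose the extensions of $h$ have labels in $\Lambda$. Sort the numbers $T\phi(h,a)$ as $t_1\ge\dots\ge t_A$. They lie in $[-\gamma D,1]$. The interval $(t_1-J\delta,t_1]$ contains $J$ grid points. Each interval $(t_i,t_i+\gamma D]$ contains at most $j$, so those with $1<i<A$ cover at most $J-1$ grid points.

Let $\phi(h)$ be the largest grid point in $(t_1-J\delta,t_1]$ that they do not cover. It exceeds $t_1-(1-\gamma)D\ge-D$, so it lies in $\Lambda$. Lemma 8 gives a labeling that follows this rule everywhere.

We define $g(h,\cdot)$ in two cases.

- Suppose $t_A<\phi(h)-\gamma D$. Send the actions with $t_i\ge\phi(h)$ to 1 and the rest to 2. Both groups are nonempty. By the choice of $\phi(h)$, every action in the second group has $t_i<\phi(h)-\gamma D$.
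- Otherwise, every action has $t_i\ge\phi(h)-\gamma D$. Send one maximizing action to 1 and the rest to 2.

Let $f(h)$ record $\phi(h)$ and the case, and discard unused states. Lemma 9 shows that $\psi$ is $\varepsilon$-sound.

Since $\zeta>0$ and $A\ge3$, we have $\gamma<1/2$. Also $J\le(A-2)(\gamma/\zeta+1)+1\le A+1/\zeta$. Therefore
$$|\mathcal S|\le2\Big(\frac2\delta+1\Big)\le\frac{6J}{\varepsilon(1-\gamma)^2}\le\frac{24}\varepsilon\Big(A+\frac1\zeta\Big).\qquad∎$$

### A.3 Proof of Theorem 6

**The environment.** Let $\lambda=\min\{\gamma,1/m\}\le1/2$, and let $\mathbb F=\mathbb Q(\gamma)$, a countable dense subfield of $\mathbb R$. We define *blueprints* inductively.

- A plateau blueprint of color $c$ is a value in $\mathbb F\cap I_c$.
- A fork blueprint of color $c$ consists of numbers $Q_1\in\mathbb F\cap I_c$ and $Q_2,\dots,Q_m\in\mathbb F\cap[0.4,Q_1]$, together with previously defined blueprints $x_1,\dots,x_m$ of colors $c_1,\dots,c_m$. Its value is $Q_1$.

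At such a fork, action $k$ has mean reward
$$z_k:=\frac{Q_k-\lambda V(x_k)}{1-\lambda}.$$
Both $Q_k$ and $V(x_k)$ lie in $[0.4,0.7]$, so $|z_k-Q_k|\le|Q_k-V(x_k)|\le0.3$ and $z_k\in[0.1,1]$. The action moves to $x_k$ with probability $\lambda/\gamma$. Otherwise it moves to a random outer plateau whose mean value is $z_k$. Hence
$$TV(h,k)=(1-\gamma)z_k+\lambda V(x_k)+(\gamma-\lambda)z_k=Q_k .$$
The observation identifies which of the three outcomes occurred. Rewards are independent Bernoulli variables with the specified means. Plateaus and dead histories behave as in Definition 3, and $\theta(h)=V(h)-2\varepsilon$.

There are countably many blueprints. The environment starts by showing fair coin flips, with zero reward. If the first head appears at time $i$, it enters the $i$th blueprint. On histories of probability zero it is arbitrary. This is a ladder environment in which every blueprint is realized with positive probability.

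Fix a weakly $\varepsilon$-sound two-action homomorphism with $N$ states, and let $\eta=1/(200N)$.

**Loose blueprints.** Call a real number $y$ *clear* if no $\ell(s)$ lies in $(y-\eta,y]$. The remaining numbers form at most $N$ intervals of total length at most $1/200$. Each band has length $1/100$. So for every $E$ and $c$, there is $V\in\mathbb F\cap I_c$ such that $V-E$ is clear.

Call a blueprint of value $V$ *$E$-loose* if $V-E$ is clear and every history realizing it is fused with deficit $E$. Such a history $x$ has $\ell(f(x))\le L(x)=V-E$. Since this number is clear,
$$\ell(f(x))\le V(x)-(E+\eta).\tag{4}$$
Every color has a $0$-loose plateau blueprint.

**Amplifying the deficit.** Define $E_0=0$ and
$$E_{n+1}=m\lambda E_n+(m-1)\lambda\eta/2 .\tag{5}$$
We show by induction that every color has an $E_n$-loose blueprint. By Lemma 11(ii), this implies $E_n\le2\varepsilon$.

Assume the claim for $n$, and let $\Delta=\lambda(E_n+\eta/2)\in\mathbb F$. Given $c$, choose $V\in\mathbb F\cap I_c$ with $V-E_{n+1}$ clear. Form a fork blueprint with $E_n$-loose children and
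$$Q_k=V-(k-1)\Delta .$$
It is admissible because $(m-1)\Delta\le2\varepsilon+\eta/2<0.05$.

Consider any history realizing it. If some $k<m$ were safe and $k+1$ unsafe, then Lemma 12 and (4) would give $\Delta\ge\lambda(E_n+\eta)$, which is false. Some action is safe by Assumption 1, and quitting is unsafe. Hence $m$ is safe, and the history is fused. Its deficit is $(m-1)\Delta+\lambda E_n=E_{n+1}$. This completes the induction.

If $\zeta\le0$, then $m\lambda=1$, and (5) gives $E_n\to\infty$. This contradiction proves part 1.

If $\zeta>0$, then $\lambda=\gamma$ and $E_n\to(m-1)\gamma\eta/(2\zeta)$. This limit is at most $2\varepsilon$. Using $(m-1)\gamma\ge(1-\zeta)/2$, we obtain
$$N\varepsilon\ge\frac{1/\zeta-1}{1600}.\tag{6}$$

**Counting cuts.** Choose $M=\lceil1/(400\varepsilon)\rceil$ rational points of $I_0$ that are pairwise more than $3\varepsilon$ apart. By Lemma 11(i), plateaus with these values lie in different states. So $N\ge M$.

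Let $n=\lfloor(m-2)/2\rfloor$, and suppose $n\ge1$. A *twin fork* is a history realizing a fork blueprint of color 0, with $0$-loose children, in which
$$Q_1=Q_2,\qquad Q_{2i}=Q_{2i+1}\ \ (1\le i\le n),\qquad Q_k=0.4\ \ (k>2n+1).$$
Actions above $2n+1$ are unsafe by (2). If action 1 is safe, then so is action 2, by Lemma 12 and (4). Thus some action in $\{2,\dots,2n+1\}$ is safe.

For each state $s$ containing a twin fork, define
$$\beta(s):=\inf\{Q_k(h):h\text{ a twin fork in }s,\ 2\le k\le2n+1,\ k\text{ safe at }h\}.$$
By (2) and Lemma 11(i), every twin fork $h$ satisfies
$$\beta(f(h))\in[V(h)-3\varepsilon,V(h)].\tag{7}$$

We claim that no twin fork $h'$ in $s$ has a twin value $Q_{2i}(h')$ in the interval
$$W_s:=(\beta(s)-\lambda\eta/2,\ \beta(s)).$$
Otherwise both $2i$ and $2i+1$ are unsafe at $h'$. Take a safe pair $(h,k)$ from the definition of $\beta(s)$ with $Q_k(h)<\beta(s)+\lambda\eta/2$. Let $k'\in\{2i,2i+1\}$ have parity opposite to $k$. Lemma 12 and (4) give $Q_{k'}(h')<\beta(s)-\lambda\eta/2$, a contradiction.

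Let $V$ be one of the $M$ points. Suppose that $\beta(s)\in[V-3\varepsilon,V]$ for at most $n-1$ states. There is a twin fork with $Q_1=Q_2=Q_3=V$ that has one of its other $n-1$ twin values in $W_s$ for each such $s$. Any spare twin values can be set to $V$. By (7), this fork lies in one of those states, contradicting the claim.

Each of the $M$ disjoint windows therefore accounts for at least $n$ states. Since $\max\{1,n\}\ge A/6$, in all cases
$$N\varepsilon\ge A/2400.\tag{8}$$
Combining (6) and (8) gives $A+1/\zeta\le\frac43A+(1/\zeta-1)\le4800N\varepsilon$. This proves part 2. ∎

### A.4 Proof of Theorem 7

Since $m\gamma>1$, we can choose $\lambda$ and $\rho$ with
$$1/m<\lambda<\min\{\gamma,0.55\},\qquad1/(m\lambda)<\rho<1 .$$
Let $0<\varepsilon\le\min\{1/300,(\gamma-\lambda)/40\}$, and put $w=\varepsilon/2$ and $\Delta=2\varepsilon/(m-1)$.

**The POMDP.** An initial phase has zero rewards and a hidden bit $Y$, which starts at 0. Each step shows a uniformly random observation in $\{0,1,2\}$. An observation 0 or 1 overwrites $Y$ with probability $1/2$. Observation 2 starts the main phase. The posterior mean $y$ of $Y$ is updated by $y\mapsto(y+o)/2$, so it can be any dyadic rational in $[0,1)$.

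The main phase has hidden state $(c,Y,Z)$, starting with $c=0$ and $Z=1$. Action $k\le m$ pays an independent Bernoulli reward of mean
$$z_{ck}:=\frac{\mu_c-\lambda\mu_{c_k}}{1-\lambda}\in[0.18,0.94].$$
With probability $\lambda/\gamma$, the color becomes $c_k$, the bit $Y$ is kept, and $Z$ is set to 0 with probability $1-\rho$. Otherwise the process moves to a random outer plateau whose mean value is
$$z_{ck}+\frac{(1-\lambda)wY-(k-1)\Delta Z}{\gamma-\lambda}.$$
The fraction has absolute value at most $0.05$, so this mean lies in $[0.1,1]$. The observation says only whether the phase continues or which plateau was entered.

Quitting has $\theta=\mu_c-3\varepsilon/2$ in the main phase and $\theta=V-2\varepsilon$ on the outer plateaus. There are 2 initial, 48 main, 2 plateau and 14 dead hidden states, making 66 in total.

While the main phase continues, nothing more is learned about $Y$ or $Z$. A history that has spent $t$ steps in this phase is a fork with *parameter* $y$ and *age* $t$. We call it a $y$-fork. The posterior mean of $Z$ is $\rho^t$, and substitution into the Bellman equation gives
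$$V=\mu_c+wy,\qquad Q_k=V-(k-1)\Delta\rho^t .\tag{9}$$
So this is a ladder environment. Suppose it has a finite, weakly $\varepsilon$-sound two-action homomorphism.

**Old forks are fused.** For each state containing forks, take the infimum of their parameters. Fix a dyadic $y\in(0,1)$ different from these finitely many numbers. Then there is $\kappa>0$ such that every state containing a $y$-fork also contains a fork of parameter at most $y-\kappa$.

Suppose that $k<m$ is safe and $k+1$ unsafe at a $y$-fork $h$ of color $c$ and age $t$. We define $B$ by point masses, as follows.

- Pin the plan that consists of all $y$-forks with colors in $K^+_{k+1}$, playing action 1, and all outer plateaus, playing safe actions. Its value is constant within each state. By Lemma 10, $v^*\circ f\ge V$ on this plan.
- At $f(h)$, use the pairs $(h,k)$ and $(h,k+1)$.
- At each state that contains a fork of parameter at most $y$ and whose safe class is still unassigned, use such a fork with a safe action. If the state contains a $y$-fork, choose the parameter to be at most $y-\kappa$.

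The first two assignments concern different states, by (1) and Lemma 11(i). The rest of $B$ is arbitrary.

Put $u(s)=\mu_{c'}+wy$ on each state of color $c'$ that contains a fork of parameter at most $y$. On states of outer plateaus, let $u$ be the plateau's value. Under safe actions, the surrogate never leaves these states. If the safe class of $s$ is represented by a fork $\tilde h$ of parameter $\tilde y\le y$ and an action $a$, then
$$T(u\circ f)(\tilde h,a)=Q_a(\tilde h)+\lambda w(y-\tilde y)\le u(s)-(1-\lambda)w(y-\tilde y).\tag{10}$$
On outer plateaus the corresponding backup equals $u$. By (3) and monotonicity, $v^*\le u$.

The states of the $k$-children of $h$ fall under the third assignment, by (1). On them, (10) improves the bound to $v^*\le u-(1-\lambda)w\kappa$. Applying (3) at $f(h)$ gives
$$Q_{k+1}(h)\le q^*(f(h),\text{unsafe})\le q^*(f(h),\text{safe})\le Q_k(h)-\lambda(1-\lambda)w\kappa .$$
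By (9), this is impossible for large $t$. So $m$ is safe at all sufficiently old $y$-forks, and these forks are fused.

**Backward induction.** The deficit at age $t$ satisfies $E_t=(m-1)\Delta\rho^t+\lambda E_{t+1}$, so
$$E_t=\frac{(m-1)\Delta\rho^t}{1-\lambda\rho}.$$
Suppose all $y$-forks of age $t+1$ are fused. If some $k<m$ were safe and $k+1$ unsafe at a $y$-fork of age $t$, Lemma 12 would give $\Delta\rho^t\ge\lambda E_{t+1}$. This is equivalent to $m\lambda\rho\le1$, which is false. Hence all $y$-forks of age $t$ are fused.

It follows that $m$ is safe at age 0. There $V-Q_m=2\varepsilon$, contradicting (2). ∎

## B Lemmas

The first two lemmas serve the upper bounds.

**Lemma 8 (Labeling).** Let $\Lambda$ be finite and nonempty. Suppose each history has a rule that computes a label in $\Lambda$ from the labels of its one-step extensions. Then some labeling $\phi:\mathcal H\to\Lambda$ satisfies all the rules.

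*Proof.* For each $n$, backward induction gives a labeling that satisfies the rules at histories of length less than $n$. Since $\mathcal H$ is countable and $\Lambda$ is finite, a diagonal subsequence is eventually constant at every history. Each rule involves finitely many histories, so the limit satisfies it. ∎

**Lemma 9 (Bracket).** Let $D\ge0$, and let $\phi(h)$ depend only on $f(h)$. Suppose that:

1. $T\phi(h,a)\le\phi(h)+(1-\gamma)D$ for all $h$ and $a$;
2. $T\phi(h,a)\ge\phi(h)$ whenever $g(h,a)=1$;
3. in each class, the inequality $T\phi(h,a)\ge\phi(h)-\gamma D$ holds for all pairs or for none.

Then $\psi$ is $D/(1-\gamma)$-sound.

*Proof.* Fix $B$, and regard $\phi$ also as a function on $\mathcal S$. Condition 1 gives $T(\phi+D)\le\phi+D$. By monotonicity, $V^*\le\phi+D$ and $v^*\le\phi+D$. Likewise, condition 2 gives $v^*\ge\phi$.

If the inequality in condition 3 fails throughout a class, then
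$$q^*(s,b)\le\sum_{h,a}B(ha|sb)\big(T\phi(h,a)+\gamma D\big)<\phi(s)\le v^*(s).$$
Such a class is never optimal. So every uplift $\Pi$ of an optimal policy satisfies $T\phi(h,\Pi(h))\ge\phi(h)-\gamma D$ for all $h$. Monotonicity gives $V^\Pi\ge\phi-\gamma D/(1-\gamma)$, and hence $V^*-V^\Pi\le D/(1-\gamma)$. ∎

The next lemma constructs stochastic inverses. A *plan* is a set $C$ of histories, with an action $\alpha(h)$ for each $h\in C$, such that all successors of $(h,\alpha(h))$ lie in $C$. Its *value* $U(h)$ is the true value of following $\alpha$ from $h$.

Fix $\xi>0$. To *pin the plan low*, choose for each $s\in f(C)$ a history $h_s\in C\cap f^{-1}(s)$ at which $U$ is within $(1-\gamma)\xi$ of its infimum on that set. Then let $B$ give the pair $(h_s,\alpha(h_s))$ all the mass of its class. To *pin the plan high*, use the supremum instead.

**Lemma 10 (Pinning).** Let $\pi$ select the pinned classes on $f(C)$. However $B$ is defined on the other classes, every $h\in C$ satisfies
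$$v^\pi(f(h))\le U(h)+\xi\ \text{ (pinned low)},\qquad v^\pi(f(h))\ge U(h)-\xi\ \text{ (pinned high)}.$$

*Proof.* Under $\pi$, the surrogate never leaves $f(C)$. In the low case, put $u(s)=\xi+\inf\{U(h):h\in C,\ f(h)=s\}$. Then $u\circ f\le U+\xi$ on $C$, so
$$T(u\circ f)(h_s,\alpha(h_s))\le U(h_s)+\gamma\xi\le u(s).$$
Monotonicity gives $v^\pi\le u$ on $f(C)$. The high case is symmetric. ∎

In the last two lemmas, $\psi$ is a weakly $\varepsilon$-sound two-action homomorphism of a ladder environment. The high bound of Lemma 10 always passes to $v^*$, since $v^*\ge v^\pi$. By (3), the low bound passes to $v^*$ whenever the plan consists of live histories and safe actions.

**Lemma 11 (Separation).**

(i) Live histories in the same state have values within $2\varepsilon$ of each other. In particular, they have the same color, or they are outer plateaus of the same value.

(ii) Every fused history has $E(h)\le2\varepsilon$.

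*Proof.* Let $C$ be a plan of live histories and safe actions, with value $U$. Let $h\in C$, and let $h'$ be any live history with $f(h')=f(h)$. We first show that
$$U(h)\ge V(h')-2\varepsilon.\tag{11}$$

Form a second plan $C'$ from $h'$ and all dead histories of value $\theta(h')$. It quits at $h'$. At a dead history lying in a live state, it takes an action in the unsafe class, which exists by Assumption 1. At other dead histories it takes any action. The value of $C'$ is the constant $\theta(h')$.

Pin $C$ low and $C'$ high. These assignments do not conflict, since $C$ uses only safe classes and $C'$ uses none. Lemma 10 gives
$$\theta(h')-\xi\le v^*(f(h))\le U(h)+\xi .$$
Since $\xi>0$ is arbitrary, (11) follows.

For (i), let $C$ contain all live histories, with any safe actions, and use $U\le V$. For (ii), let $C$ contain all fused histories, with action $m$ at forks and a safe action at plateaus. Then $U=L$, and we take $h'=h$. ∎

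**Lemma 12 (Comparison).** Let $h$ and $h'$ be forks in the same state, and let $(k,k')$ be comparable. Suppose that $k$ is safe at $h$ and $k'$ is unsafe at $h'$. If every $k$-child $x$ of $h$ is fused and satisfies $\ell(f(x))\le V(x)-d$, then
$$Q_{k'}(h')\le Q_k(h)-\lambda d .$$

*Proof.* Let $s=f(h)$. By Lemma 11(i), $h$ and $h'$ have the same color $c$. We define two plans. Both contain all outer plateaus and play the same safe action at each of them.

- The plan $C^-$ also contains the fused histories with colors in $K^-_k$. It plays $m$ at forks and a safe action at plateaus. Its value is $L$.
- The plan $C^+$ also contains the live histories with colors in $K^+_{k'}$. It plays 1 at forks and a safe action at plateaus. Its value is $V$.

These are plans because $K^-_k$ is invariant under $\tau$ and $K^+_{k'}$ is invariant under $\sigma$.

Pin $C^-$ low and $C^+$ high. By (1) and Lemma 11(i), the only states they share are those of outer plateaus. On each such state both plan values equal the same constant, so we can use the same pair for both plans. Neither plan meets $s$. We may therefore concentrate the two classes of $s$ on $(h,k)$ and $(h',k')$.

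By Lemma 10, $v^*\circ f$ is at most $\ell\circ f+\xi\le V-d+\xi$ on the $k$-children of $h$. It is at least $V-\xi$ on the $k'$-children of $h'$, and within $\xi$ of $V$ on outer plateaus. Children are reached with probability $\lambda/\gamma$, so (3) yields
$$Q_{k'}(h')-\xi\le q^*(s,\text{unsafe})\le q^*(s,\text{safe})\le Q_k(h)-\lambda d+\xi .$$
Letting $\xi\to0$ completes the proof. ∎

## C List of Notation

| Symbol | Explanation |
|---|---|
| $A,\ m,\ \zeta$ | number of actions, $A-1$, and $1-(A-1)\gamma$ |
| $T$ | one-step backup with normalized rewards |
| $\psi=(f,g)$ | homomorphism onto $\mathcal S\times\mathcal B$ |
| $B,\ q^*,\ v^*$ | stochastic inverse and its optimal surrogate values |
| $\phi,\ D$ | lower end and length of a value bracket |
| $I_c,\ c_k$ | band of color $c$, and color of its $k$-children |
| $\lambda$ | discounted probability of moving to a child |
| $\theta(h)$ | value of quitting |
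| $L(h),\ E(h)$ | value of always playing $m$, and deficit $V(h)-L(h)$ |
| $\ell(s)$ | infimum of $L$ over fused histories in $s$ |
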